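\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem*{problem*}{Problem}

\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\te}{\tilde{\mathbf{e}}}
\newcommand{\ts}{\tilde{\mathbf{s}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Wd}{W_{\mathrm{div}}}

\title{A short proof of well-posedness and quasi-optimality for three finite element methods in Data-Driven Computational Mechanics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the diffusion-reaction problem of Data-Driven Computational Mechanics with prescribed, square-integrable data. The reaction coefficient is bounded, the domain is bounded and Lipschitz, and the boundary conditions are homogeneous, with a Dirichlet part of positive measure. Bazon, Gebhardt, Buscaglia and Ausas proposed three finite element methods for this problem and proved them well posed and quasi-optimal, each by a different argument. We show that one argument suffices. By inverting a $2\times2$ matrix, we find that the stabilization terms needed for coercivity can be inserted, wherever they are missing, without changing the solution. The exact problem and the three methods then fall under the lemmas of Lax--Milgram and C\'ea. No inf-sup condition has to be verified, and the mesh size need not be small.
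\end{abstract}

\section{Introduction}

In \textit{Data-Driven Computational Mechanics} (DDCM) a material is described by measured states, to which no constitutive law is fitted. In diffusion-reaction problems these states are gradient-flux pairs, and one looks for compatible, conservative fields lying as near to them as possible. Once the measurements have been assigned to the points of the domain, what remains is a linear saddle-point problem in five fields. This note concerns its finite element approximation.

The paradigm originates in \cite{KO}. Its mathematical theory for elasticity is developed in \cite{CMO}, and its discretization for conductivity is analyzed in \cite{SM}. The problem considered here, in which a reaction term couples all five fields, is due to Bazon, Gebhardt, Buscaglia and Ausas \cite{BGBA}. Their main result, \cite[Theorem~2.2]{BGBA}, states that a natural, a minimally stabilized and a fully stabilized method are well posed and quasi-optimal. The natural method, like the exact problem, is treated there by Brezzi's theorem. The minimally stabilized method is treated by Babu\v{s}ka's theorem, with a special test function and five auxiliary constants found by numerical optimization. The fully stabilized method is shown to be coercive on sufficiently fine meshes. Subsequent work addresses variational multiscale stabilization \cite{CABG}, thermodynamic constraints \cite{ACBH} and the Hilbert space structure of the elastic counterpart \cite{GLS}. We are not aware of an earlier simplification of the proof in \cite{BGBA}.

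Making a mixed problem coercive by means of residual terms is a known technique; see \cite{MH} for Darcy flow and \cite{Gatica} for elasticity. A related stabilization of a three-field Poisson problem is studied in \cite{IL}. It is also known that a coercive and a non-coercive form may define the same discrete solution \cite{BBGS}. More generally, recovering coercivity by an invertible change of test functions is the principle of $T$-coercivity, developed for mixed problems in \cite{BC}. Our argument can be read as an elementary instance of that principle.

The contribution of this note is the observation that the two non-coercive methods of \cite{BGBA} have exactly the same solutions as the fully stabilized method with its length scale set to zero, each in its own spaces. The same is true of the exact problem. A single coercivity estimate therefore covers all cases. The energy identity behind that estimate already appears in \cite{BGBA} for the fully stabilized method. We rederive it and conclude by the triangle inequality, which also removes the restriction to fine meshes. The only outside results we use are the Poincar\'e--Friedrichs inequality and the Lax--Milgram lemma.

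Section~2 presents the problem and the proofs, first for the exact problem and then for its approximations. Section~3 contains closing comments. As the methods themselves are unchanged, we refer to \cite{BGBA} for numerical experiments.

\section{The model problem}

Let $\Omega\subset\mathbb{R}^d$ be a bounded, connected Lipschitz domain whose boundary is split into a Dirichlet part $\partial\Omega_D$ and a Neumann part $\partial\Omega_N$. We assume that $\partial\Omega_D$ has positive surface measure. This is implicit in \cite{BGBA}, where the Poincar\'e--Friedrichs inequality is used. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm of scalar or vector fields.

We are given a constant $\kappa>0$, a reaction coefficient $\zeta\in L^\infty(\Omega)$ of arbitrary sign, a source $q\in L^2(\Omega)$ and data fields $\te,\ts\in[L^2(\Omega)]^d$. The concentration $u$, the gradient $\be$ and the flux $\bs$ are to minimize
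\[
J=\frac12\|\be-\te\|^2+\frac\kappa2\|\bs-\ts\|^2
\]
subject to $\nabla\cdot\bs+\zeta u=q$ and $\be=\nabla u$, with $u=0$ on $\partial\Omega_D$ and zero normal flux on $\partial\Omega_N$.

\subsection{Well-posedness of the exact problem}

The function spaces are
\[
U=L=\{v\in H^1(\Omega): v=0\text{ on }\partial\Omega_D\},\qquad E=S=M=[L^2(\Omega)]^d .
\]
We group the primal fields as $x=(u,\be,\bs)$ and the multipliers as $y=(\lambda,\bmu)$, so that $z=(x,y)$ belongs to $W=U\times E\times S\times L\times M$. By a saddle point we mean a pair in which $x$ is a minimizer for the given $y$, and $y$ is a maximizer for the given $x$.

\begin{tcolorbox}[colback=black!10!white,boxrule=0pt]
\begin{problem*}[P2]
Find a saddle point in $W$ of
\[
\cL(z)=J-(\bs,\nabla\lambda)+(\zeta u-q,\lambda)+(\be-\nabla u,\bmu).
\]
\end{problem*}
\end{tcolorbox}

This problem and its discretizations belong to one family. Introduce the residuals
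\begin{gather*}
\br_1=\be-\nabla u,\qquad \br_2=\be+\bmu-\te,\qquad \br_3=\bs-\kappa^{-1}\nabla\lambda-\ts,\\
r_4=\nabla\cdot\bs+\zeta u-q,\qquad r_5=\nabla\cdot\bmu+\zeta\lambda .
\end{gather*}
For parameters $p=(\alpha,\gamma,\eta,\ell)$, always with $\alpha,\ell\ge0$ and $\gamma,\eta\in[0,1)$, set
\begin{equation}\label{eq:lag}
\cL_p=\cL+\frac\alpha2\|\br_1\|^2-\frac\gamma2\|\br_2\|^2-\frac{\eta\kappa}2\|\br_3\|^2
+\frac{\ell^2}{4}\left(\kappa\|r_4\|^2-\|r_5\|^2\right).
\end{equation}
This is the augmented Lagrangian of \cite{BGBA} with $\theta\ell_{\bs}^2=\beta\ell_{\bmu}^2=\ell^2/2$ in the notation used there, a relation satisfied by all the methods of that paper. When $\ell=0$, terms containing $\ell$ are omitted. When $\ell>0$, all fields are taken in
\[
\Wd=\{z\in W:\ \nabla\cdot\bs\in L^2(\Omega),\ \nabla\cdot\bmu\in L^2(\Omega)\}.
\]

Expanding the squares gives
\[
\cL_p(x,y)=\tfrac12a(x,x)+b(x,y)-\tfrac12c(y,y)-f(x)+g(y)+\text{const},
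\]
where $a$ and $c$ are symmetric bilinear forms and
\begin{align*}
a(x,x)&=(1-\gamma)\|\be\|^2+\alpha\|\be-\nabla u\|^2+(1-\eta)\kappa\|\bs\|^2+\tfrac12\kappa\ell^2\|\nabla\cdot\bs+\zeta u\|^2,\\
c(y,y)&=\gamma\|\bmu\|^2+\eta\kappa^{-1}\|\nabla\lambda\|^2+\tfrac12\ell^2\|\nabla\cdot\bmu+\zeta\lambda\|^2,\\
b(x,y)&=(1-\gamma)(\be,\bmu)-(\nabla u,\bmu)-(1-\eta)(\bs,\nabla\lambda)+(\zeta u,\lambda),\\
f(x)&=(1-\gamma)(\te,\be)+(1-\eta)\kappa(\ts,\bs)+\tfrac12\kappa\ell^2(q,\nabla\cdot\bs+\zeta u),\\
g(y)&=\gamma(\te,\bmu)-\eta(\ts,\nabla\lambda)-(q,\lambda).
\end{align*}
Thus $\cL_p$ is convex in $x$ and concave in $y$. On any product of subspaces $V=V_u\times V_e\times V_s\times V_\lambda\times V_\mu\subseteq W$, its saddle points are therefore exactly its stationary points. These are the solutions of the following problem.

\begin{tcolorbox}[colback=black!10!white,boxrule=0pt]
\begin{problem*}[$\mathrm{P}(p,V)$]
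Find $z\in V$ such that $B_p(z,\delta z)=F_p(\delta z)$ for all $\delta z\in V$, where
\begin{align*}
B_p(z,\delta z)&=a(x,\delta x)+b(\delta x,y)-b(x,\delta y)+c(y,\delta y),\\
F_p(\delta z)&=f(\delta x)+g(\delta y).
\end{align*}
\end{problem*}
\end{tcolorbox}

In particular, P2 is $\mathrm{P}\big((0,0,0,0),W\big)$. The key observation is that some parameters have no effect on the solution.

\begin{lemma}[Redundant parameters]\label{lem:free}
Let $\ell=0$ and $V_e=V_\mu$.
\begin{enumerate}
\item[(i)] The set of solutions of $\mathrm{P}(p,V)$ does not depend on $\gamma$.
\item[(ii)] If moreover $\nabla V_u\subseteq V_e$ and $\nabla V_\lambda\subseteq V_s$, it does not depend on $\alpha$ or $\eta$ either.
\end{enumerate}
\end{lemma}

\begin{proof}
Varying $\be$, $\bmu$, $\bs$, $u$ and $\lambda$ in \eqref{eq:lag}, we see that $z\in V$ is a solution if and only if, for all $\delta z\in V$,
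\begin{align}
\alpha(\br_1,\delta\be)+(1-\gamma)(\br_2,\delta\be)&=0,\label{eq:e}\\
(\br_1,\delta\bmu)-\gamma(\br_2,\delta\bmu)&=0,\label{eq:mu}\\
(1-\eta)\kappa\,(\br_3,\delta\bs)&=0,\label{eq:s}\\
(\zeta\lambda,\delta u)-(\bmu,\nabla\delta u)&=\alpha(\br_1,\nabla\delta u),\label{eq:u}\\
(\zeta u-q,\delta\lambda)-(\bs,\nabla\delta\lambda)&=-\eta(\br_3,\nabla\delta\lambda).\label{eq:lam}
\end{align}
For $\delta\be=\delta\bmu=\bv\in V_e$, equations \eqref{eq:e}--\eqref{eq:mu} form a homogeneous $2\times2$ system for the numbers $(\br_1,\bv)$ and $(\br_2,\bv)$, with determinant $-(1-\gamma+\alpha\gamma)\neq0$. Hence \eqref{eq:e}--\eqref{eq:s} are equivalent to
\begin{equation}\label{eq:orth}
\br_1\perp V_e,\qquad \br_2\perp V_e,\qquad \br_3\perp V_s .
\end{equation}
The problem is thus equivalent to \eqref{eq:u}--\eqref{eq:orth}, where $\gamma$ does not occur. This proves (i). Under the inclusions in (ii), condition \eqref{eq:orth} makes the right-hand sides of \eqref{eq:u} and \eqref{eq:lam} vanish, so that $\alpha$ and $\eta$ disappear as well.
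\end{proof}

We will use this freedom to move every problem to the parameters
\[
p^*_\ell=\left(\tfrac18,\tfrac18,\tfrac12,\ell\right),
\]
whose forms we denote by $B^*_\ell$ and $F^*_\ell$. The associated norm is
\begin{equation}\label{eq:norm}
\begin{split}
\|z\|_\ell^2={}&\|\nabla u\|^2+\|\be\|^2+\kappa\|\bs\|^2+\kappa^{-1}\|\nabla\lambda\|^2+\|\bmu\|^2\\
&+\kappa\ell^2\|\nabla\cdot\bs\|^2+\ell^2\|\nabla\cdot\bmu\|^2 .
\end{split}
\end{equation}
By the Poincar\'e--Friedrichs inequality we can fix a length $D\ge\operatorname{diam}\Omega$ such that $\|v\|\le D\|\nabla v\|$ for all $v\in U$. In particular, $W$ is a Hilbert space under $\|\cdot\|_0$, that is, under \eqref{eq:norm} with $\ell=0$. We measure the reaction and the data by
\[
\rho=\sqrt\kappa\,D^2\|\zeta\|_{L^\infty(\Omega)},\qquad
R=\|\te\|+\sqrt\kappa\,\|\ts\|+\sqrt\kappa\,D\|q\|,
\]
so that
\begin{equation}\label{eq:react}
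\sqrt\kappa\,D\,\|\zeta v\|\le\rho\,\|\nabla v\|\qquad\forall v\in U .
\end{equation}

\begin{lemma}[Coercivity and continuity]\label{lem:coer}
There are $m,K>0$, depending only on $\rho$, such that for $0\le\ell\le D$ and all $z,\delta z$ in $W$ (in $\Wd$ if $\ell>0$),
\[
B^*_\ell(z,z)\ge m\|z\|_\ell^2,\qquad
|B^*_\ell(z,\delta z)|\le K\|z\|_\ell\|\delta z\|_\ell,\qquad
|F^*_\ell(z)|\le KR\,\|z\|_\ell .
\]
\end{lemma}

\begin{proof}
The two terms in $b$ cancel when $\delta z=z$, which leaves
\begin{equation}\label{eq:energy}
\begin{split}
B^*_\ell(z,z)={}&\tfrac78\|\be\|^2+\tfrac12\kappa\|\bs\|^2+\tfrac12\kappa^{-1}\|\nabla\lambda\|^2+\tfrac18\|\bmu\|^2\\
&+\tfrac18\|\be-\nabla u\|^2+\tfrac12\kappa\ell^2\|\nabla\cdot\bs+\zeta u\|^2+\tfrac12\ell^2\|\nabla\cdot\bmu+\zeta\lambda\|^2 .
\end{split}
\end{equation}
Let $N$ be the square root of this sum. Four of the seven terms of \eqref{eq:norm} appear in its first line, and together they are at most $8N^2$. For the other three, the triangle inequality and \eqref{eq:react} give
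\begin{align*}
\|\nabla u\|&\le\|\be\|+\|\be-\nabla u\|\le4N,\\
\sqrt\kappa\,\ell\|\nabla\cdot\bs\|&\le\sqrt\kappa\,\ell\|\nabla\cdot\bs+\zeta u\|+\rho\|\nabla u\|\le4(1+\rho)N,\\
\ell\|\nabla\cdot\bmu\|&\le\ell\|\nabla\cdot\bmu+\zeta\lambda\|+\rho\kappa^{-1/2}\|\nabla\lambda\|\le\sqrt2\,(1+\rho)N .
\end{align*}
Hence $\|z\|_\ell^2\le42(1+\rho)^2N^2$, which is the first bound.

The other two are the Cauchy--Schwarz inequality applied term by term. Indeed, by \eqref{eq:react}, each of $\|\be-\nabla u\|$, $\sqrt\kappa\,\ell\|\nabla\cdot\bs+\zeta u\|$ and $\ell\|\nabla\cdot\bmu+\zeta\lambda\|$ is at most $(2+\rho)\|z\|_\ell$. Moreover, $\|\lambda\|\le\sqrt\kappa\,D\|z\|_\ell$, so that $|(q,\lambda)|\le R\|z\|_\ell$ and $|(\zeta v,\lambda)|\le\rho\|\nabla v\|\,\|z\|_\ell$ for $v\in U$. All remaining factors occur, with matching weights, in \eqref{eq:norm} or are bounded by $R$.
\end{proof}

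We recall the Lax--Milgram lemma \cite{EG}. Let $B$ be a bounded bilinear form on a real Hilbert space $V$, with $B(z,z)\ge m\|z\|_V^2$ for some $m>0$ and all $z\in V$. Then for each $F\in V'$ there is exactly one $z\in V$ with $B(z,\cdot)=F$, and $\|z\|_V\le\|F\|_{V'}/m$. From now on we write $C=K/m$, a constant that depends only on $\rho$.

\begin{theorem}[Well-posedness of the exact problem]\label{thm:exact}
Problem P2 has a unique solution $z$, and $\|z\|_0\le CR$. Moreover, $z\in\Wd$, and for $0\le\ell\le D$
\begin{equation}\label{eq:cons}
B^*_\ell(z,\delta z)=F^*_\ell(\delta z)
\end{equation}
for all $\delta z$ in $W$ (in $\Wd$ if $\ell>0$).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:free}(ii) with $V=W$, problem P2 has the same solutions as $\mathrm{P}(p^*_0,W)$. Lemma~\ref{lem:coer} and the Lax--Milgram lemma give existence, uniqueness, the bound, and \eqref{eq:cons} for $\ell=0$.

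Now test \eqref{eq:u} and \eqref{eq:lam}, where $\alpha=\eta=0$, with functions in $C_c^\infty(\Omega)$. We obtain $\nabla\cdot\bmu=-\zeta\lambda$ and $\nabla\cdot\bs=q-\zeta u$, so that $z\in\Wd$ and $r_4=r_5=0$. The last term of \eqref{eq:lag} therefore has zero derivative at $z$, and \eqref{eq:cons} holds for $\ell>0$ too.
\end{proof}

\subsection{Approximation}

Let $W_h=U_h\times E_h\times S_h\times L_h\times M_h\subset W$ be a product of finite element spaces on a mesh of size $h$, where $0<h\le\operatorname{diam}\Omega$. As in \cite{BGBA}, the Dirichlet conditions are built into $U_h$ and $L_h$, and the Neumann conditions are natural.

\begin{tcolorbox}[colback=black!10!white,boxrule=0pt]
\begin{problem*}[P2$_h$]
Find a saddle point $z_h$ of $\cL_p$ in $W_h$, that is, solve $\mathrm{P}(p,W_h)$.
\end{problem*}
\end{tcolorbox}

The three methods, labeled as in \cite{BGBA}, are the following.

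\begin{description}
\item[(a) Natural formulation.] The spaces satisfy $E_h=M_h$, $\nabla U_h\subseteq M_h$ and $\nabla L_h\subseteq S_h$, and $p=(0,0,0,0)$.
\item[(b) Equal-order formulation.] One $H^1$-conforming finite element space is used for every component of every field. In particular, $E_h=M_h$ and $W_h\subset\Wd$.
\begin{description}
\item[(b-2) Minimally stabilized method:] $p=(\frac18,0,\frac12,0)$.
\item[(b-3) Fully stabilized method:] $p=(\frac18,\frac18,\frac12,h)$.
\end{description}
\end{description}

Thus $\ell=0$ for (a) and (b-2), and $\ell=h$ for (b-3). With these values, \eqref{eq:norm} is precisely the norm used for each method in \cite[Theorem~2.2]{BGBA}.

\begin{theorem}[Well-posedness of the discrete problem and quasi-optimality]\label{thm:main}
For each of the methods (a), (b-2) and (b-3), and for every mesh size $h$, problem P2$_h$ has a unique solution $z_h$. It satisfies $\|z_h\|_\ell\le CR$ and
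\[
\|z-z_h\|_\ell\le C\min_{w_h\in W_h}\|z-w_h\|_\ell ,
\]
where $z$ is the solution of P2. The constant $C$ depends only on $\rho$. In particular, it is independent of $h$.
\end{theorem}

\begin{proof}
Each method has the same solutions as $\mathrm{P}(p^*_\ell,W_h)$. For (a) this is Lemma~\ref{lem:free}(ii), for (b-2) it is Lemma~\ref{lem:free}(i), and for (b-3) it is the definition. Existence, uniqueness and the bound on $z_h$ follow from Lemma~\ref{lem:coer} and the Lax--Milgram lemma.

The rest is C\'ea's argument. By \eqref{eq:cons}, the form $B^*_\ell(z-z_h,\cdot)$ vanishes on $W_h$. For every $w_h\in W_h$, therefore,
\begin{align*}
m\|z-z_h\|_\ell^2&\le B^*_\ell(z-z_h,z-z_h)\\
&=B^*_\ell(z-z_h,z-w_h)\le K\|z-z_h\|_\ell\,\|z-w_h\|_\ell .\qedhere
\end{align*}
\end{proof}

\begin{remark}
The values $\frac18$ and $\frac12$ play no special role, since Lemma~\ref{lem:coer} needs only the positivity of the numerical coefficients in \eqref{eq:energy}. For equal-order spaces the same proof applies to any $\alpha>0$ and $0<\eta<1$, with $0\le\gamma<1$ if $\ell=0$ and with $0<\gamma<1$ if $\ell=h$. The constant $C$ then depends on these parameters as well.
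\end{remark}

\section{Conclusions}

The exact problem and the natural, minimally stabilized and fully stabilized methods of \cite{BGBA} are all governed by the coercive form $B^*_\ell$, with $\ell=0$ or $\ell=h$. Once this is recognized, their analysis reduces to one energy identity and the triangle inequality. The resulting constant is independent of the mesh size, the shape of the elements and the polynomial degree. We do not claim that it stays bounded as the reaction coefficient grows.

The argument also shows which terms can be inserted for free. The term in $\gamma$ can be inserted when $\ell=0$ and $E_h=M_h$. For the terms in $\alpha$ and $\eta$ we also used $\nabla U_h\subseteq E_h$ and $\nabla L_h\subseteq S_h$. These inclusions generally fail for continuous equal-order spaces. The unstabilized equal-order method, labeled (b-1) in \cite{BGBA} and observed there to converge suboptimally, thus lies outside Theorem~\ref{thm:main}, just as it lies outside the original theorem.

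\begin{thebibliography}{99}

\bibitem{ACBH}
R.~F. Ausas, R.~Codina, P.~B. Bazon, and G.~A. Haveroth.
Contributions to numerical treatment of thermodynamic admissibility in Data-Driven Computational Mechanics.
arXiv:2612.11538, 2026.

\bibitem{BC}
M.~Barr\'e and P.~Ciarlet.
The $T$-coercivity approach for mixed problems.
\emph{Comptes Rendus Math\'ematique}, 362:1051--1088, 2024.

\bibitem{BBGS}
T.~Barth, P.~Bochev, M.~Gunzburger, and J.~Shadid.
A taxonomy of consistently stabilized finite element methods for the Stokes problem.
\emph{SIAM Journal on Scientific Computing}, 25:1585--1607, 2004.

\bibitem{BGBA}
P.~B. Bazon, C.~G. Gebhardt, G.~C. Buscaglia, and R.~F. Ausas.
Numerical approximation of a PDE-constrained optimization problem that appears in Data-Driven Computational Mechanics.
arXiv:2506.10894, 2025.

\bibitem{CABG}
R.~Codina, R.~F. Ausas, P.~B. Bazon, and C.~G. Gebhardt.
A variational multiscale approach to PDE-constrained optimization problems arising in Data-Driven Computational Mechanics.
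Preprint. (Cited from memory; its proofs were not available for comparison.)

\bibitem{CMO}
S.~Conti, S.~M\"uller, and M.~Ortiz.
Data-driven problems in elasticity.
\emph{Archive for Rational Mechanics and Analysis}, 229:79--123, 2018.

\bibitem{EG}
A.~Ern and J.-L. Guermond.
\emph{Theory and Practice of Finite Elements}.
Springer, 2004.

\bibitem{Gatica}
G.~N. Gatica.
Analysis of a new augmented mixed finite element method for linear elasticity allowing $\mathbb{RT}_0$-$\mathbb{P}_1$-$\mathbb{P}_0$ approximations.
\emph{ESAIM: Mathematical Modelling and Numerical Analysis}, 40:1--28, 2006.

\bibitem{GLS}
C.~G. Gebhardt, J.~Lankeit, and M.~C. Steinbach.
Intrinsic structure of elasticity in Hilbert space.
arXiv:2608.24264, 2026.

\bibitem{IL}
M.~Ilyas and B.~P. Lamichhane.
A stabilised mixed finite element method for the Poisson problem based on a three-field formulation.
\emph{ANZIAM Journal}, 57:C177--C192, 2016.

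\bibitem{KO}
T.~Kirchdoerfer and M.~Ortiz.
Data-driven computational mechanics.
\emph{Computer Methods in Applied Mechanics and Engineering}, 304:81--101, 2016.

\bibitem{MH}
A.~Masud and T.~J.~R. Hughes.
A stabilized mixed finite element method for Darcy flow.
\emph{Computer Methods in Applied Mechanics and Engineering}, 191:4341--4370, 2002.

\bibitem{SM}
A.~Schiemann and C.~Meyer.
Finite element approximation of data-driven problems in conductivity.
\emph{Calcolo}, 61:66, 2024.

\end{thebibliography}

\end{document}
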